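# Bayesian D-Optimal Sensor Placement with an Optimal Number of PDE Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of sensor placement for Bayesian linear inverse problems is measured in forward and adjoint solves of a partial differential equation (PDE). This paper determines how many solves are needed. Suppose that $k\ge2$ out of $m\ge 2k$ sensors must be chosen so that, for every forward operator, the expected D-optimality criterion is within $\varepsilon$ per sensor of the best design. We prove that $\Theta(\min\{m,\ k+\varepsilon^{-2}\log(m/k)\})$ solves are necessary and sufficient. Unless one can afford to form the whole operator, this count is attained by forward solves alone, run in parallel on draws from the prior. The main technical result is that adaptivity and up to $cm$ additional adjoint solves, for an absolute constant $c>0$, improve the worst-case error by at most a constant factor. We also identify an exact threshold. No finite guarantee is possible with $k-1$ solves of any kind, whereas $k$ forward solves give an error of $O(\sqrt{\log(m/k)\log k/k})$ per sensor. Finally, a pivoted QR factorization of $k$ simulated data sets inherits the $1-1/e$ guarantee of the exact greedy method, up to an additive error. None of the bounds depends on the dimension of the parameter.

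## 1. Introduction

A basic task in Optimal Experimental Design (OED) is to choose $k$ sensor locations out of $m$ candidates so that the data are as informative as possible about an unknown parameter. For linear inverse problems with Gaussian prior and noise, the D-optimality criterion measures this information by a log-determinant. When the model is a PDE, the matrix in this determinant is not available. It can only be applied to vectors, and each product costs a forward or an adjoint solve. Methods for OED are therefore compared by counting solves.

Eswar, Rao, and Saibaba [12] treated sensor placement as column subset selection and obtained methods that need $O(k)$ solves. One of them, Randomized Adjoint-free OED (RAF-OED), uses slightly more than $k$ forward solves and never calls the adjoint. Its guarantee deteriorates as the parameter mesh is refined. In their experiments, however, it was about as good as the methods that use the adjoint, and close to a greedy method that used thousands of solves.

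This observation raises two questions. How few solves suffice to find a design that is close to the *optimal* one? And what is lost by giving up the adjoint? The second question matters in practice, since an adjoint code may be expensive to develop or may not exist.

We answer both questions in the worst case over forward operators. Let $L=\log(em/k)$. With $d\ge\max\{2k,L^2\}$ forward solves, the smallest achievable loss in the criterion is of order

$$k\sqrt{L/d}.$$

This order is the same with no adjoint solves and with $cm$ of them, although $m$ adjoint solves determine the operator exactly.

**Contributions and features.** Section 2 gives the background and reviews the literature. The contributions are as follows.

1. **Adjoint-free designs.** In Section 3, we choose sensors by maximizing volume in a matrix of $d\ge k$ simulated data sets. The expected loss is at most $2k\sqrt{L/(d-k)}$, and at most $2\sqrt{kL(4+\log k)}$ even for $d=k$. Variants cover weakly informative problems, correlated noise, and goal-oriented criteria.
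2. **An efficient algorithm.** In Section 4, we show that QR with column pivoting (QRCP) on the same matrix attains a $1-1/e$ fraction of the optimum, up to a similar additive loss. It needs $k$ forward solves and $O(mk^2)$ flops.
3. **Lower bounds.** In Section 5, we consider all randomized, adaptive algorithms with access to the adjoint. We show that $k$ solves are needed for any finite guarantee, and that $cm$ adjoint solves do not change the order of the loss. With a moderate number of adjoint solves, even the leading constant $2$ is unchanged.
4. **The cost of sensor placement.** Theorem 5.4 combines these results. It gives the number of solves up to an absolute constant, simultaneously in $k$, $m$, and the accuracy.

The proofs are collected in Section 6.

## 2. Preliminaries

### 2.1. Notation and matrix preliminaries

Let $[m]=\{1,\dots,m\}$, let $e_i$ be the $i$th coordinate vector, and let $\mathbf 1$ be the vector of ones. For $S\subset[m]$, we write $A_S$ for the columns of $A$ indexed by $S$, and $K_{SS}$ for the corresponding principal submatrix of $K$. Vector norms are Euclidean and logarithms are natural. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Throughout,

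$$m\ge2k,\qquad L\equiv\log(em/k),\qquad\text{so that}\quad \binom mj\le e^{kL}\quad(0\le j\le k).$$

### 2.2. Background on inverse problems and OED

The data are $y=F\theta+\epsilon\in\mathbb R^m$, where the parameter $\theta\in\mathbb R^n$ has a Gaussian prior with covariance $\Gamma_{\rm pr}$, and $\epsilon\sim\mathcal N(0,\Gamma_{\rm noise})$. Except in Section 3.3, we take $\Gamma_{\rm noise}=\eta^2I$. Following [12], set $A=\eta^{-1}\Gamma_{\rm pr}^{1/2}F^\top\in\mathbb R^{n\times m}$. The D-optimality criterion is

$$\phi(S)=\log\det(I+A_S^\top A_S).$$

It is twice the expected information gain of the sensors in $S$, and it is nondecreasing in $S$. Let $S^{\rm opt}$ maximize $\phi$ over sets of size $k$. The *loss* of a set $\widehat S$ of size $k$ is $\phi(S^{\rm opt})-\phi(\widehat S)$. A loss of $\varepsilon k$ means that the $k$th root of the determinant is $e^{-\varepsilon}$ times its optimal value.

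**Cost model.** A *forward solve* returns $A^\top\omega$ for a chosen $\omega\in\mathbb R^n$. An *adjoint solve* returns $Ax$ for a chosen $x\in\mathbb R^m$. An algorithm knows $n,m,k$, accesses $A$ only through solves, and outputs $k$ indices. It may be randomized, and it may choose the type and input of each solve as any measurable function of the earlier answers. Define

$$R(d,a)=\inf_{\text{algorithms}}\ \sup_{n,\ A\in\mathbb R^{n\times m}}\mathbb E\big[\phi(S^{\rm opt})-\phi(\widehat S)\big],$$

where the algorithms use at most $d$ forward and $a$ adjoint solves. Let $N(\varepsilon)$ be the least total number of solves with which some algorithm has expected loss at most $\varepsilon k$ for every $A$. These quantities count solves only. Exact maximization of $\phi$ is NP-hard even when $A$ is known [12], so we discuss arithmetic costs separately.

**Challenges and related work.** Many large-scale methods first build a low-rank approximation of $A$ from forward and adjoint solves [1, 2]. Their accuracy depends on the decay of the singular values. Others work with the full $m\times m$ data covariance and apply the greedy method [22], which attains a $1-1/e$ fraction of the optimum [18]. The relation between the greedy method and pivoted QR is studied in [15]. The subset selection approach of [12] has been extended to structured designs [10] and to Gaussian processes [9].

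Adjoint-free OED appears in [14, Chapter 5] and in [12]. RAF-OED applies pivoted QR to $\Omega A$ for a Gaussian matrix $\Omega$. Its guarantee has the form $\phi(\widehat S)\ge\sum_{j\le k}\log(1+\sigma_j(A)^2/\gamma^2)$, where $\gamma$ grows like $\sqrt n$. Other analyses of pivoting on a sketch concern low-rank approximation and singular values [11, 13]. Choosing observations from an ensemble of simulations is also established practice in meteorology [4].

The closest precedent for our upper bounds is the work of Magen and Zouzias [16]. They show that a Gaussian map into dimension $O(k/\varepsilon+\varepsilon^{-2}\log m)$ preserves the volumes of all subsets of at most $k$ points, up to a factor $1+\varepsilon$ per dimension. The centered estimator of a single log-determinant is analyzed in [8]. Theorem 3.1 is a short combination of these two ideas: the bias is the same for all designs of size $k$, so $k/\varepsilon$ can be replaced by $k$. Most of our work is in Sections 4 and 5.

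**Other related work.** The role of the adjoint in learning an entire operator is studied in [6]. Lower bounds for adaptive matrix-vector products are known for eigenvalue, regression, and rank problems [7, 20, 21]. From that literature we take the description of a Gaussian matrix after adaptive queries (Lemma 6.2) and the idea of truncating a likelihood ratio once the queries correlate with a planted direction [20]. Second-moment bounds for hidden correlations are standard when the samples are independent; see [3]. We are not aware of earlier bounds that determine $R(d,a)$ or $N(\varepsilon)$.

### 2.3. Gaussian determinants

Let $b_\nu=\mathbb E\log\chi^2_\nu$ and $X_\nu=\log\chi_\nu^2-b_\nu$. The function $t\mapsto\log\mathbb Ee^{tX_\nu}$ and its first derivative vanish at $0$. Its second derivative is $\psi_1(\nu/2+t)$, where $\psi_1(x)=\sum_{j\ge0}(x+j)^{-2}$. The function $\psi_1$ is decreasing, satisfies $1/x\le\psi_1(x)\le1/x+1/x^2$, and is at most $1/(x-\frac12)$ for $x>\frac12$. Therefore

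$$\log\mathbb Ee^{tX_\nu}\le\tfrac12\psi_1(\nu/2)\,t^2\quad(t\ge0),\qquad \log\mathbb Ee^{-tX_\nu}\le\frac{10t^2}{\nu}\quad(0\le t\le\nu/4).\tag{2.1}$$

For $d\ge k$, define $v=\frac12\sum_{\nu=d-k+1}^d\psi_1(\nu/2)$. The same bounds, with $\psi_1(\frac12)=\pi^2/2$, give

$$\sum_{\nu=d-k+1}^d\frac1\nu\ \le\ v\ \le\ \min\Big\{4+\log k,\ \frac k{d-k}\Big\}.\tag{2.2}$$

For any random variables $Z_1,\dots,Z_M$ and any $t>0$, Jensen's inequality gives

$$\mathbb E\max_iZ_i\le\frac1t\Big(\log M+\max_i\log\mathbb Ee^{tZ_i}\Big).\tag{2.3}$$

**Lemma 2.1.** Let $Y\in\mathbb R^{d\times m}$ have independent $\mathcal N(0,K)$ rows, with $K$ positive definite and $d\ge k$. For $|S|\le k$, set

$$\widehat\phi(S)=\log\det(Y_S^\top Y_S)-\sum_{\nu=d-|S|+1}^d b_\nu,\qquad \xi(S)=\widehat\phi(S)-\log\det K_{SS}.$$

Then $\xi(S)$ is distributed as a sum of independent variables $X_\nu$, $d-|S|<\nu\le d$. In particular, $\mathbb E\xi(S)=0$ and $\mathbb E\max_{|S|=k}\xi(S)\le2\sqrt{kLv}$.

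*Proof.* The first claim is Bartlett's decomposition [17, Theorem 3.2.15]. The last follows from (2.1) and (2.3) with $t=\sqrt{kL/v}$. ∎

We also use the following standard facts; see [5, 17].

- A noncentral $\chi^2_\nu$ variable stochastically dominates a central one.
- If $f$ is $\lambda$-Lipschitz and $G$ is standard Gaussian, then $\log\mathbb Ee^{t(f(G)-\mathbb Ef(G))}\le\lambda^2t^2/2$.
- For probability measures $\mathbb P,\mathbb P'$ with Kullback–Leibler divergence $\mathrm{KL}=\mathrm{KL}(\mathbb P\,\|\,\mathbb P')$ and any event $\mathcal E$,

$$|\mathbb P(\mathcal E)-\mathbb P'(\mathcal E)|\le\sqrt{\mathrm{KL}/2},\qquad \mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}\le\mathrm{KL}+\log2.\tag{2.4}$$

## 3. Adjoint-free OED from simulated data

### 3.1. Algorithm and bounds on the loss

Algorithm 3.1 differs from RAF-OED in that it adds noise to the sketch. The rows of $Y$ are then centered, whitened, simulated data sets. Their covariance is $K=I+A^\top A$, and $\phi(S)=\log\det K_{SS}$.

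> **Algorithm 3.1** (OED via simulated data)
>
> **Input:** the forward map $\omega\mapsto A^\top\omega$, the number of sensors $k$, and the number of solves $d\ge k$.
> **Output:** a set $\widehat S$ of $k$ sensors.
>
> 1. Draw independent standard Gaussian matrices $\Omega\in\mathbb R^{d\times n}$ and $E\in\mathbb R^{d\times m}$.
> 2. Compute $Y=\Omega A+E$ using $d$ forward solves.
> 3. Return a set $\widehat S$ of size $k$ that maximizes $\log\det(Y_S^\top Y_S)$, exactly or approximately.

**Theorem 3.1.** Suppose that Step 3 is solved to within an additive error $\alpha\ge0$. Then, for every $A$,

$$\mathbb E\big[\phi(S^{\rm opt})-\phi(\widehat S)\big]\le\alpha+2\sqrt{kLv}.$$

In particular, $R(k,0)\le2\sqrt{kL(4+\log k)}$, and $R(d,0)\le2k\sqrt{L/(d-k)}$ for $d>k$.

*Proof.* See Section 6.1.

The bound involves neither $n$ nor the singular values of $A$. With one forward solve per sensor, the loss per sensor tends to zero whenever $L\log k=o(k)$. This holds although a sketch with $k$ rows badly distorts a typical $k$-dimensional subspace. The distortion changes the volumes of all designs by the same amount on average, so it cancels when designs are compared.

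The noise in Step 2 cannot simply be dropped. Let $k$ be even, and let $A$ contain two copies of each of $k/2$ orthonormal vectors, together with $k$ further orthogonal columns of tiny norm. Pivoting on $\Omega A$ never selects both copies of a vector. Its loss is therefore about $\frac k2\log\frac32$ for every $d$.

**Computational cost.** The $d$ solves can be run in parallel. For Step 3, Nikolov's algorithm [19] achieves $\alpha=k+o(k)$ in polynomial time. Section 4 analyzes the cheaper choice of QRCP.

### 3.2. Weakly informative problems

Theorem 3.1 says little when $\phi(S^{\rm opt})$ is much smaller than $k$. In that case it is better to average over the added noise. Define $\widetilde\phi(S)=\mathbb E[\widehat\phi(S)\mid\Omega]$. This is a function of $\Omega A_S$, so it requires no further solves.

**Theorem 3.2.** Let $d\ge k+2$, and let $\widehat S$ maximize $\widetilde\phi$ over sets of size $k$. Then

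$$\mathbb E\big[\phi(S^{\rm opt})-\phi(\widehat S)\big]\le\sqrt{\frac{12\,kL\,\phi(S^{\rm opt})}{d-k-1}}.$$

*Proof.* See Section 6.1.

Thus $2k+1$ forward solves give a small *relative* loss whenever $\phi(S^{\rm opt})\gg L$.

### 3.3. Correlated noise and goal-oriented criteria

Both extensions are listed as open directions in [12]. Let $\Gamma_{\rm noise}$ be any known positive definite matrix, and let $K=F\Gamma_{\rm pr}F^\top+\Gamma_{\rm noise}$. Twice the information gain is now

$$\phi(S)=\log\det K_{SS}-\log\det(\Gamma_{\rm noise})_{SS}.$$

Let $z$ be a known linear function of $\theta$, and let $K^z$ be the covariance of the data given $z$. Twice the information gain about $z$ is $\phi_z(S)=\log\det K_{SS}-\log\det K^z_{SS}$. A draw from $\mathcal N(0,K)$ or $\mathcal N(0,K^z)$ costs one forward solve, applied to a centered draw from the prior or the conditional prior. Let $Y$ and $Y^z$ be independent and contain $d$ such draws each as rows.

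**Corollary 3.3.** (a) For $d\ge k$, the maximizer of $\log\det(Y_S^\top Y_S)-\log\det(\Gamma_{\rm noise})_{SS}$ has expected loss at most $2\sqrt{kLv}$ in $\phi$.

(b) For $d\ge\max\{2k,L\}$, the maximizer of $\log\det(Y_S^\top Y_S)-\log\det\big((Y^z_S)^\top Y^z_S\big)$ has expected loss at most $11k\sqrt{L/d}$ in $\phi_z$.

*Proof.* See Section 6.1.

## 4. Selection by pivoted QR

QRCP repeatedly selects the column of $Y$ that is farthest from the span of those already selected. It can be viewed as the greedy method with noisy marginal gains. However, every step uses the same sketch, so the errors depend on the earlier pivots. Moreover, when $d=k$, the last pivot is chosen from residuals with one degree of freedom. The next result shows that the greedy guarantee survives.

**Theorem 4.1.** Let $d\ge k$, and let $\widehat S$ consist of the first $k$ pivots of QRCP applied to $Y=\Omega A+E$. Then, for every $A$,

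$$\mathbb E\,\phi(\widehat S)\ \ge\ \Big(1-\frac1e\Big)\phi(S^{\rm opt})-11\sqrt{kLv}-4Lv.$$

*Proof.* See Section 6.2.

The proof does not try to control each marginal gain. It controls the sum of the sketched gains of $k$ sensors that include the missing optimal ones. Correlation among these sensors makes the sum fluctuate more, but it also creates slack in the usual greedy inequality, and the slack pays for the fluctuation.

**Computational cost.** The method needs $d$ forward solves and $O(mdk)$ flops for the factorization. In comparison, the matrix-free greedy method in [12] uses about $mk$ solves, or $m$ solves if $A$ is formed.

## 5. Lower bounds and the cost of sensor placement

We now show that the number of solves in Section 3 cannot be substantially reduced by any algorithm. The first result concerns the requirement $d\ge k$.

**Theorem 5.1** (Threshold). For every algorithm that uses at most $k-1$ solves in total, the supremum over $A$ of the expected loss is infinite.

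*Proof.* See Section 6.3.

**Theorem 5.2** (Adjoint solves do not change the rate). There are absolute constants $c,C>0$ such that, if $k\ge2$, $m\ge Ck$, $d\ge\max\{k,L^2\}$, and $a\le cm$, then

$$R(d,a)\ge c\,k\sqrt{L/d}.$$

If also $d\ge2k$, then $c\,k\sqrt{L/d}\le R(d,a)\le R(d,0)\le3k\sqrt{L/d}$.

*Proof.* See Section 6.3.

The range of $a$ is optimal up to the constant, because $R(0,m)=0$.

The natural hard instance hides $k$ slightly stronger sensors among the candidates. It does not suffice here, because an algorithm can shortlist $cm$ sensors by forward solves and then inspect them by adjoint solves. Our instance hides *pairs* of sensors that complement each other. Each member of a pair looks like every other sensor, and the proof shows that no useful shortlist can be formed.

When $a$ is moderate, the natural instance does suffice, and it gives the exact constant.

**Theorem 5.3** (Sharp constant). Consider any sequence of parameters with $d\ge k$, $m/k\to\infty$, $d/L\to\infty$, and $\log(1+a/k)=o(L)$. Then $R(d,a)\ge(2-o(1))k\sqrt{L/d}$. If also $d/k\to\infty$, then

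$$R(d,a)=(2+o(1))\,k\sqrt{L/d},$$

and Algorithm 3.1 with exact maximization attains this value.

*Proof.* See Section 6.3.

Together, these results determine the cost of sensor placement.

**Theorem 5.4** (Number of PDE solves). There are absolute constants $c_0,\varepsilon_0>0$ such that, for all $k\ge2$, $m\ge2k$, and $0<\varepsilon\le\varepsilon_0$,

$$c_0\min\Big\{m,\ k+\frac L{\varepsilon^2}\Big\}\ \le\ N(\varepsilon)\ \le\ \min\Big\{m,\ k+\Big\lceil\frac{4L}{\varepsilon^2}\Big\rceil\Big\}.$$

*Proof.* See Section 6.3.

Up to a constant factor, one of two simple strategies is therefore always optimal: form $A$, or simulate data with the forward model. These are worst-case statements. For an operator that is known to have small numerical rank, adjoint solves remain useful because they produce an accurate surrogate.

## 6. Proofs

### 6.1. Proofs of Section 3

*Proof of Theorem 3.1.* Apply Lemma 2.1 with $K=I+A^\top A$. The centering term in $\widehat\phi$ is the same for all sets of size $k$, so

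$$\phi(\widehat S)\ \ge\ \widehat\phi(\widehat S)-\max_{|S|=k}\xi(S)\ \ge\ \widehat\phi(S^{\rm opt})-\alpha-\max_{|S|=k}\xi(S).\tag{6.1}$$

Take expectations, and use $\mathbb E\widehat\phi(S^{\rm opt})=\phi(S^{\rm opt})$ and (2.2). ∎

*Proof of Theorem 3.2.* Fix $S$ of size $k$. Let $\sigma_1\ge\dots\ge\sigma_k\ge0$ be the singular values of $A_S$, padded with zeros if necessary, and let $s$ of them exceed $1$. After multiplication on the right by an orthogonal matrix, the columns of $Y_S$ are $\sigma_lg_l+w_l$. Here the $g_l$ come from $\Omega$, the $w_l$ come from $E$, and all are independent standard Gaussian vectors.

Let $Y_1$ contain the first $s$ columns. Express the other columns in an orthonormal basis of $\operatorname{range}(Y_1)^\perp$ that depends only on $Y_1$. This gives

$$\log\det(Y_S^\top Y_S)=\log\det(Y_1^\top Y_1)+\log\det(Z^\top Z),\qquad Z=GD+W,$$

where $D=\operatorname{diag}(\sigma_{s+1},\dots,\sigma_k)$ and $G,W$ are standard Gaussian of size $(d-s)\times(k-s)$. The matrix $G$ is a function of $(\Omega,Y_1)$ and is independent of $Y_1$. The matrix $W$ is independent of $(\Omega,Y_1)$.

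Let $f(G)=\mathbb E_W\log\det(Z^\top Z)$. The gradient of $\log\det(Z^\top Z)$ in $G$ is $2Z(Z^\top Z)^{-1}D$, whose squared Frobenius norm is $4\sum_{l>s}\sigma_l^2[(Z^\top Z)^{-1}]_{ll}$. Given $G$ and the other columns of $Z$, the reciprocal of $[(Z^\top Z)^{-1}]_{ll}$ is a noncentral $\chi^2_{d-k+1}$ variable. Hence $\mathbb E_W[(Z^\top Z)^{-1}]_{ll}\le1/(d-k-1)$ for every $G$.

Along a fixed segment of values of $G$, the matrix $Z$ almost surely keeps full rank, since rank-deficient matrices have codimension at least $3$. Integrating the gradient along the segment shows that $f$ is $\lambda$-Lipschitz with $\lambda^2=4\sum_{l>s}\sigma_l^2/(d-k-1)$.

Up to a constant, $\mathbb E[\widehat\phi(S)\mid\Omega,Y_1]$ is the sum of the independent variables $\log\det(Y_1^\top Y_1)$ and $f(G)$. Apply Lemma 2.1 and (2.1) to the first, and Gaussian concentration to the second. By Jensen's inequality, for $t\ge0$,

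$$\log\mathbb Ee^{t(\widetilde\phi(S)-\phi(S))}\le\frac{st^2}{d-k}+\frac{\lambda^2t^2}2\le\frac{2t^2}{d-k-1}\sum_{l}\min\{1,\sigma_l^2\}\le\frac{3t^2\phi(S^{\rm opt})}{d-k-1}.$$

The last step uses $\min\{1,x\}\le\log(1+x)/\log2$. Since $\mathbb E\widetilde\phi(S)=\phi(S)$, we can repeat (6.1) with $\widetilde\phi$ and optimize $t$ in (2.3). ∎

*Proof of Corollary 3.3.* In (a), the error of the centered estimator is $\xi(S)$, so (6.1) applies unchanged. In (b), the error is $\xi(S)-\xi^z(S)$, where $\xi^z$ is defined from $Y^z$. All the degrees of freedom exceed $d/2$. For $0<t\le d/8$, (2.1) and (2.2) therefore give $\log\mathbb Ee^{t(\xi(S)-\xi^z(S))}\le22kt^2/d$. Use (6.1) and (2.3) with $t=\sqrt{dL}/8$. ∎

### 6.2. Proofs of Section 4

*Proof of Theorem 4.1.* Fix a set $S$ of size $j<k$, and let $\nu=d-j$. For $i\notin S$, define

$$\Delta(i\mid S)=\widehat\phi(S\cup\{i\})-\widehat\phi(S)=\log\operatorname{dist}\big(Ye_i,\operatorname{range}(Y_S)\big)^2-b_\nu.$$

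Since $m\ge2k$, we can fix a set $T=T(S)$ of size $k$ that is disjoint from $S$ and contains $S^{\rm opt}\setminus S$. Define

$$\zeta(S)=\phi(S\cup T)-\widehat\phi(S)-\sum_{i\in T}\Delta(i\mid S).$$

We first bound the moment generating function of $\zeta(S)$. Condition on $Y_S$, and express $Y_T$ in an orthonormal basis of $\operatorname{range}(Y_S)^\perp$. The conditional mean of $Y_T$ has its columns in $\operatorname{range}(Y_S)$, so it is removed. We obtain a $\nu\times k$ matrix $[z_1,\dots,z_k]$ with independent centered Gaussian rows. Their covariance is the Schur complement $K_{TT}-K_{TS}K_{SS}^{-1}K_{ST}$.

Let $\rho_1,\dots,\rho_k$ be the diagonal entries of its Cholesky factor, so that $\sum_l\log\rho_l^2=\phi(S\cup T)-\phi(S)$. Then

$$\zeta(S)=-\xi(S)-\sum_{l=1}^k\Big(\log\frac{\|z_l\|^2}{\rho_l^2}-b_\nu\Big).$$

Given $Y_S$ and $z_1,\dots,z_{l-1}$, the ratio $\|z_l\|^2/\rho_l^2$ is a noncentral $\chi_\nu^2$ variable. Its negative moments are at most those of a central one. Integrating out $z_k,\dots,z_1$ in turn, and using Lemma 2.1 and (2.1), we get

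$$\mathbb Ee^{t\zeta(S)}\le\mathbb Ee^{-t\xi(S)}\,\big(\mathbb Ee^{-tX_\nu}\big)^k\le e^{20kt^2/\nu},\qquad0<t\le\nu/4.$$

Now (2.3) with $t=\frac14\min\{\nu,\sqrt{L\nu}\}$ gives

$$\frac1k\,\mathbb E\max_{|S|=j}\zeta(S)\le9\sqrt{L/\nu}+4L/\nu.\tag{6.2}$$

Let $S_j$ contain the first $j$ pivots. The next pivot maximizes $\Delta(\cdot\mid S_j)$, so its gain is at least the average over $T(S_j)$. Since $\phi(S_j\cup T(S_j))\ge\phi(S^{\rm opt})$,

$$\widehat\phi(S_{j+1})-\widehat\phi(S_j)\ge\frac1k\Big(\phi(S^{\rm opt})-\widehat\phi(S_j)-\zeta(S_j)\Big).$$

Take expectations, insert (6.2), and iterate from $\widehat\phi(\emptyset)=0$. By the Cauchy–Schwarz inequality and (2.2),

$$\phi(S^{\rm opt})-\mathbb E\widehat\phi(S_k)\le(1-1/k)^k\phi(S^{\rm opt})+9\sqrt{kLv}+4Lv.$$

Finally, $\mathbb E\phi(S_k)\ge\mathbb E\widehat\phi(S_k)-2\sqrt{kLv}$ by Lemma 2.1. ∎

### 6.3. Proofs of Section 5

We first reduce the problem to deterministic algorithms with random inputs. For a positive semidefinite matrix $K$, write

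$$\operatorname{gap}(K,\widehat S)=\max_{|S|=k}\log\det K_{SS}-\log\det K_{\widehat S\widehat S}.$$

**Lemma 6.1.** Fix a budget of solves. Let $B$ be a random $n\times m$ matrix such that $\|B\|_F^2$ and all $\log\det(B_S^\top B_S)$ with $|S|=k$ are integrable.

(a) The worst-case expected loss of every algorithm within the budget is at least $\inf\mathbb E\operatorname{gap}(B^\top B,\widehat S)$. The infimum is over deterministic algorithms within the budget, applied to $B$.

(b) Suppose that $n\ge2k$, that $K$ is drawn from a finite set of positive definite matrices, and that, given $K$, the rows of $B$ are independent $\mathcal N(0,K)$. Then, for any random $\widehat S$,

$$\mathbb E\operatorname{gap}(B^\top B,\widehat S)\ge\mathbb E\operatorname{gap}(K,\widehat S)-3k\sqrt{L/n}.$$

*Proof.* (a) For $A=\lambda B$, we have $\phi(S)-2k\log\lambda=\log\det(\lambda^{-2}I+B_S^\top B_S)$. As $\lambda\to\infty$, this converges in $L^1$ to $\log\det(B_S^\top B_S)$. There are finitely many sets $S$, so the expected loss and the expected gap differ by an amount that tends to zero uniformly over algorithms. For each $\lambda$, fixing the random seed gives a deterministic algorithm applied to $B$.

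(b) Condition on $K$, and apply Lemma 2.1 to $B$ with $n$ in place of $d$. If $S^*$ maximizes $\det K_{SS}$, then

$$\operatorname{gap}(B^\top B,\widehat S)\ge\operatorname{gap}(K,\widehat S)+\xi(S^*)-\max_{|S|=k}\xi(S).$$

Take expectations and use $2k\sqrt{L/(n-k)}\le3k\sqrt{L/n}$. ∎

From now on, algorithms are deterministic. The *transcript* is the list of inputs and answers of the solves. Let $P\in\mathbb R^{n\times n}$ and $Q\in\mathbb R^{m\times m}$ be the orthogonal projectors onto the spans of the forward and adjoint inputs, respectively. The next lemma is standard; compare [7, 20, 21].

**Lemma 6.2.** Apply an algorithm with a bounded number of solves to a standard Gaussian matrix $G$. Given the transcript, $G$ is distributed as

$$PG+(I-P)GQ+(I-P)G'(I-Q),$$

where the first two terms are determined by the transcript and $G'$ is an independent standard Gaussian matrix.

*Proof.* The claim is that the component of $G$ in the subspace $\mathcal V=\{(I-P)X(I-Q):X\in\mathbb R^{n\times m}\}$ is conditionally standard Gaussian, while the component in $\mathcal V^\perp$ is known. This holds before the first solve. The next input is a function of the transcript, and it shrinks $\mathcal V$ to a subspace $\mathcal V'$. Its answer reveals exactly the component of $G$ in the orthogonal complement of $\mathcal V'$ within $\mathcal V$. That component is independent of the component in $\mathcal V'$, so the claim follows by induction. ∎

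*Proof of Theorem 5.1.* Let $G$ be a standard Gaussian $k\times m$ matrix. Choose $\rho=\rho(k,m)\ge1$ such that, with probability at least $\frac12$, we have $\|G\|_F\le\rho$ and $|\det G_T|\ge1/\rho$ for all $|T|=k$.

Let $\widehat S$ be the output on $G$, and let $T$ contain the first $k$ indices outside $\widehat S$. Since $\operatorname{rank}P+\operatorname{rank}Q\le k-1$, there is a unit vector $x$ supported on $\widehat S$ with $Qx=0$ and $PGx=0$. It can be chosen as a function of the transcript. Put $G_0=G(I-xx^\top)$. By Lemma 6.2, given the transcript and $G_0$, we have $Gx\sim\mathcal N(0,I-P)$.

Complete $x$ to an orthonormal basis $x,x_2,\dots,x_k$ of the vectors supported on $\widehat S$. Then

$$|\det G_{\widehat S}|=\big|\det[\,Gx,\ G_0x_2,\ \dots,\ G_0x_k\,]\big|.$$

Conditionally, this is the absolute value of a centered Gaussian variable with standard deviation at most $\|G_0\|_F^{k-1}$. Also, $\|G_0\|_F\le\|G\|_F$ and $(G_0)_T=G_T$. Hence there is $c_1>0$, depending only on $k$ and $m$, such that

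$$\mathbb P\big(|\det G_{\widehat S}|\le t,\ |\det G_T|\ge1/\rho\big)\ge c_1t,\qquad0<t<1/\rho.\tag{6.3}$$

Let $\mathcal E_t$ be the event that $|\det G_S|\le t$ for some $|S|=k$. Each $|\det G_S|$ is a product of independent variables $\chi_1,\dots,\chi_k$. We have $\mathbb P(\chi_1\le s)\le s$, and $\mathbb E\chi_\nu^{-1}<\infty$ for $\nu\ge2$. Therefore $\mathbb P(\mathcal E_t)\le C_1t$, with $C_1=C_1(k,m)$.

Let $B$ have the law of $G$ conditioned on $\mathcal E_t$. The event in (6.3) is contained in $\mathcal E_t$, and the gap is nonnegative. Thus every algorithm satisfies

$$\mathbb E\operatorname{gap}(B^\top B,\widehat S)\ge\frac{2c_1}{C_1}\log\frac1{\rho t}.$$

Apply Lemma 6.1(a) and let $t\to0$. ∎

**Exposed columns.** Fix $\tau\in(0,1)$. We call an index $i$ *exposed* if $Q_{ii}>\tau$. The entry $Q_{ii}$ can only increase as an algorithm runs. Since $\operatorname{trace}Q=\operatorname{rank}Q$, an algorithm with $a$ adjoint solves exposes at most $a/\tau$ indices.

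The algorithm *stopped at $i$* halts just before the first solve that would expose $i$, if there is one. Its transcript determines whether the original algorithm exposes $i$.

Let $\mathbb P_0$ be the law of a standard Gaussian matrix $G=[g_1,\dots,g_m]\in\mathbb R^{n\times m}$. Consider an algorithm with at most $d\le n$ forward solves, stopped at $i$. By Lemma 6.2, its transcript determines $Pg_i$. Moreover, $(I-P)g_i$ is conditionally Gaussian with mean $\mu=(I-P)GQe_i$ and covariance $\sigma^2(I-P)$, where

$$\sigma^2=1-Q_{ii}\ge1-\tau,\qquad \nu\equiv\operatorname{rank}(I-P)\ge n-d.$$

For $0<\beta<1$, a Gaussian integral gives

$$M_\beta\equiv\mathbb E_0\big[e^{\beta\|g_i\|^2/2}\mid\text{transcript}\big]=(1-\beta\sigma^2)^{-\nu/2}\exp\Big(\frac\beta2\|Pg_i\|^2+\frac{\beta\|\mu\|^2}{2(1-\beta\sigma^2)}\Big).\tag{6.4}$$

By the tower property, $\mathbb E_0M_\beta=(1-\beta)^{-n/2}$.

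For $i\ne j$ and $0<r<1$, let $\mathbb P_{ij}$ be the law under which the rows of $G$ are independent, centered, and Gaussian with covariance $I-r(e_ie_j^\top+e_je_i^\top)$. The next lemma is the main step. It says that an algorithm that exposes few columns under $\mathbb P_0$ is unlikely to expose either member of a hidden pair.

**Lemma 6.3** (Hidden pair). Let $\tau=10^{-6}$, $d\ge L^2$, $n=\lceil d/\tau^2\rceil$, and $r=100\sqrt{L/n}$. Let $J\subset[m]$ have at least $m/k$ elements, and let $m/k$ exceed a sufficiently large absolute constant. For an algorithm with at most $d$ forward solves and a bounded number of adjoint solves, let $\bar q$ be the expected fraction of $J$ that is exposed under $\mathbb P_0$. Then

$$\frac1{|J|(|J|-1)}\sum_{i,j\in J,\ i\ne j}\mathbb P_{ij}(i\text{ or }j\text{ is exposed})\le\frac14+4\sqrt{\bar q}.$$

*Proof.* Put $\kappa=nr^2=10^4L$, and note that $r\le10^{-4}$. Let $\mathcal E_{ij}$ be the event that $i$ is exposed and that $j$ is not exposed by the algorithm stopped at $i$. Considering the first solve that exposes $i$ or $j$ shows that

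$$\{i\text{ or }j\text{ is exposed}\}=\mathcal E_{ij}\cup\mathcal E_{ji}.\tag{6.5}$$

Fix $i\in J$. Below, $P$ and $Q$ belong to the algorithm stopped at $i$, and $j,j'$ range over $J\setminus\{i\}$.

*Step 1: Reduction to a shift of the mean.* Under $\mathbb P_{ij}$, the law of $g_j$ given the other columns is $\mathcal N(-rg_i,(1-r^2)I)$. Define $\mathbb P'_{ij}$ by replacing this law with $\mathcal N(-rg_i,I)$. Then

$$\mathrm{KL}(\mathbb P_{ij}\|\mathbb P'_{ij})=\tfrac n2\big(-r^2-\log(1-r^2)\big)\le nr^4/2.$$

By (2.4), the probabilities of any event under the two laws differ by at most $\kappa/(2\sqrt n)\le0.005$. The density of $\mathbb P'_{ij}$ with respect to $\mathbb P_0$ is

$$f_j=\exp\big(-r\,g_i^\top g_j-r^2\|g_i\|^2/2\big),$$

and $\mathrm{KL}(\mathbb P'_{ij}\|\mathbb P_0)=\kappa/2$.

*Step 2: The forward inputs see little of $g_i$.* Use (6.4) with $\beta=\frac12$, drop the term in $\mu$, and take expectations. Since $d\le\tau n$,

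$$\mathbb E_0e^{\|Pg_i\|^2/4}\le2^{n/2}\Big(\frac{1+\tau}2\Big)^{(n-d)/2}\le2^{d/2}(1+\tau)^{n/2}\le e^{\tau n}.$$

Let $\mathcal G$ be the event that $\|Pg_i\|^2\le8\tau n$ and $\|g_i\|^2\le2n$. By Markov's inequality,

$$\mathbb P_0(\mathcal G^c)\le e^{-\tau n}+(2/e)^{n/2}\le2e^{-\tau n}.$$

Since $\tau n\ge10^6L^2$, the second inequality in (2.4) gives

$$\mathbb P'_{ij}(\mathcal G^c)\le\frac{\kappa/2+\log2}{\tau n-\log2}\le0.01.$$

*Step 3: An identity for likelihood ratios.* After the stopped algorithm ends, make one more adjoint solve, with input $e_i$. Let $\mathcal F$ be the enlarged transcript and $\widetilde Q$ the enlarged projector. Then $\mathcal F$ determines $g_i$, $\mathcal G$, and all the events $\mathcal E_{ij}$. Let $\Lambda_j=\mathbb E_0[f_j\mid\mathcal F]$.

By Lemma 6.2, given $\mathcal F$, the variables $g_i^\top g_j$ are jointly Gaussian under $\mathbb P_0$, with covariances $\|(I-P)g_i\|^2(\delta_{jj'}-\widetilde Q_{jj'})$. Hence

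$$\mathbb E_0[f_jf_{j'}\mid\mathcal F]=\Lambda_j\Lambda_{j'}\exp\big(r^2\|(I-P)g_i\|^2(\delta_{jj'}-\widetilde Q_{jj'})\big).$$

Conditioning on $g_i$ alone shows that $\mathbb E_0[f_jf_{j'}\exp(-r^2\|g_i\|^2\delta_{jj'})]=1$. Combining the two formulas gives

$$\mathbb E_0\big[\Lambda_j\Lambda_{j'}e^{-z_{jj'}}\big]=1,\qquad z_{jj'}=r^2\big(\|Pg_i\|^2\delta_{jj'}+\|(I-P)g_i\|^2\widetilde Q_{jj'}\big).\tag{6.6}$$

*Step 4: The second moment.* Set $\Lambda_j^*=\Lambda_j$ on the event $\mathcal G\cap\{Q_{jj}\le\tau\}$, and $\Lambda^*_j=0$ otherwise. On this event,

$$\widetilde Q_{jj}=Q_{jj}+\frac{Q_{ij}^2}{1-Q_{ii}}\le\tau+\frac{\tau^2}{1-\tau}\le2\tau,$$

so $z_{jj}\le12\tau\kappa=0.12L$. By (6.6), $\mathbb E_0(\Lambda_j^*)^2\le e^{0.12L}$.

Call $j$ and $j'$ *linked* if $j=j'$ or $|\widetilde Q_{jj'}|>1/(2\kappa)$. The rows of $\widetilde Q$ have norm at most $1$, so each index is linked to at most $4\kappa^2+1$ indices. For every outcome, therefore,

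$$\sum_{j,j'\text{ linked}}\Lambda_j^*\Lambda_{j'}^*\le(4\kappa^2+1)\sum_j(\Lambda_j^*)^2.$$

If $j,j'$ are not linked and $\mathcal G$ holds, then $z_{jj'}\le1$. By (6.6), the expectation of $\Lambda_j^*\Lambda^*_{j'}$ on the event that they are not linked is at most $e$.

Let $Z$ be the average of $\Lambda_j^*$ over $j$. Since $|J|\ge e^{L-1}$, for large $m/k$ we obtain

$$\mathbb E_0Z^2\le e+\frac{(4\kappa^2+1)\,e^{0.12L}}{|J|-1}\le4.$$

*Step 5: Conclusion.* The average of $\mathbb P'_{ij}(\mathcal E_{ij}\cap\mathcal G)$ over $j$ equals $\mathbb E_0[Z\,;\,i\text{ is exposed}]$. By the Cauchy–Schwarz inequality, this is at most $2\,\mathbb P_0(i\text{ is exposed})^{1/2}$. Add the errors from Steps 1 and 2, and average over $i$ using concavity of the square root. The average of $\mathbb P_{ij}(\mathcal E_{ij})$ is then at most $0.015+2\sqrt{\bar q}$. The lemma follows from (6.5) and $\mathbb P_{ij}=\mathbb P_{ji}$. ∎

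In the next two proofs, we append to the algorithm $k$ adjoint solves with inputs $e_i$, $i\in\widehat S$. It then makes at most $a+k$ adjoint solves.

*Proof of Theorem 5.2.* The upper bound follows from Theorem 3.1. For the lower bound, take $\tau,n,r$ as in Lemma 6.3, and let $p=\lfloor k/2\rfloor\ge k/3$.

*The instance.* If $k$ is odd, make one index a cluster by itself. Partition the other indices into clusters $J_1,\dots,J_p$, each of size at least $m/k$. Independently for each $\ell\le p$, with probability $\frac12$, *plant* a uniformly random pair $\{i,j\}\subset J_\ell$. Let

$$\Sigma=I-r\sum_{\text{planted }\{i,j\}}(e_ie_j^\top+e_je_i^\top),\qquad B=G\Sigma^{1/2}+WH.$$

Here the rows of $H$ are the indicator vectors of the clusters, and $G,W$ are independent standard Gaussian matrices with $n$ rows. Given the planted pairs, the rows of $B$ are independent $\mathcal N(0,K)$ with $K=\Sigma+H^\top H$. This matrix is block diagonal, with one block per cluster.

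*The gap.* Suppose that $S$ has $s$ elements in a cluster. If they do not include a planted pair, the corresponding block of $K_{SS}$ is $I+\mathbf 1\mathbf 1^\top$, with determinant $1+s$. If they do, the determinant is

$$(1-r^2)\Big(1+s+\frac{2r}{1-r}\Big)\le(1+s)e^{\gamma},\qquad \gamma\equiv\log\Big(1+\frac{2r-r^2}3\Big)\ge\frac r2,$$

with equality in the first inequality at $s=2$.

By concavity, the sum of $\log(1+s)$ over clusters is largest when $S$ has two elements in each $J_\ell$ and contains the singleton cluster, if there is one. Such a set can contain all the planted pairs. Therefore

$$\operatorname{gap}(K,\widehat S)\ge\frac r2\cdot\#\{\text{planted pairs not contained in }\widehat S\}.\tag{6.7}$$

*Missed pairs.* Fix $\ell$, and condition on $W$ and on the planting in all other clusters. Let $\Sigma_\ell$ be $\Sigma$ with its block on $J_\ell$ replaced by the identity. Then $B=G_\ell\Sigma_\ell^{1/2}+WH$. The matrix $G_\ell$ has law $\mathbb P_0$ if $J_\ell$ has no planted pair, and law $\mathbb P_{ij}$ if $\{i,j\}$ is planted there.

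Each solve with $B$ can be simulated by one solve of the same type with $G_\ell$. In this simulation, an adjoint input $x$ becomes $\Sigma_\ell^{1/2}x$. Since $\Sigma_\ell^{1/2}e_i=e_i$ for $i\in J_\ell$, every index in $\widehat S\cap J_\ell$ is exposed in the simulation.

Let $Q^\Sigma$ project onto the span of the vectors $\Sigma^{1/2}x$, where $x$ runs over the adjoint inputs. Let $q_\ell$ be the fraction of $i\in J_\ell$ with $Q^\Sigma_{ii}>\tau$. For every outcome,

$$\sum_{\ell=1}^pq_\ell\le\frac km\cdot\frac{a+k}\tau.$$

When $J_\ell$ has no planted pair, $\Sigma_\ell=\Sigma$, so $q_\ell$ is the exposed fraction of $J_\ell$ in the simulation. This event has probability $\frac12$, so the conditional mean of $q_\ell$ is at most $2\mathbb Eq_\ell$. Lemma 6.3 and Jensen's inequality now give

$$\frac1p\sum_{\ell=1}^p\mathbb P\big(\widehat S\text{ contains the pair in }J_\ell\ \big|\ J_\ell\text{ has a pair}\big)\le\frac14+4\sqrt{\frac{6(a+k)}{\tau m}}.$$

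The right side is at most $\frac12$ when $a\le cm$ and $m\ge Ck$ for suitable constants. The expected number of missed pairs is then at least $p/4\ge k/12$. By (6.7) and Lemma 6.1,

$$R(d,a)\ge\frac{rk}{24}-3k\sqrt{L/n}\ge k\sqrt{L/n}\ge\frac\tau2\,k\sqrt{L/d}.\qquad∎$$

*Proof of Theorem 5.3.* The upper bound follows from Theorem 3.1. For the lower bound, fix $\delta\in(0,\frac12)$ and set

$$\beta=2(1-\delta)\sqrt{L/d},\qquad n=\lceil d/\delta^2\rceil,\qquad\tau=\delta^4.$$

Note that $\beta\to0$. Let $T$ be a uniformly random set of size $k$. Let $K$ be diagonal, with entries $1/(1-\beta)$ on $T$ and $1$ elsewhere, and let $B$ have $n$ independent $\mathcal N(0,K)$ rows. Then $\operatorname{gap}(K,\widehat S)\ge\beta|T\setminus\widehat S|$.

Let $i$ be a uniformly random element of $T$, so that $\mathbb E|T\cap\widehat S|=k\,\mathbb P(i\in\widehat S)$. We show that this probability tends to zero.

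Condition on $T\setminus\{i\}$, and rescale those columns to unit variance. As in the previous proof, we obtain an algorithm for the rescaled matrix, and it exposes $i$ whenever $i\in\widehat S$. The index $i$ is uniform over $m-k+1$ values. Given $i$, the rescaled matrix has density $(1-\beta)^{n/2}e^{\beta\|g_i\|^2/2}$ with respect to $\mathbb P_0$. The transcript of the algorithm stopped at $i$ therefore has likelihood ratio $\Lambda_i=(1-\beta)^{n/2}M_\beta$.

Define

$$h(x)=\tfrac12\big[(1+\delta)\log(1-x)-\log(1-(1+\delta)x)\big].$$

This function is increasing on $[0,1/(1+\delta))$, and $h(x)=(1+o(1))\,\delta(1+\delta)x^2/4$ as $x\to0$. Comparing (6.4) at $\beta$ and at $(1+\delta)\beta$ gives

$$M_\beta^{1+\delta}\le M_{(1+\delta)\beta}\,e^{-\nu h(\beta\sigma^2)}\le M_{(1+\delta)\beta}\,e^{-(n-d)h((1-\tau)\beta)}.$$

Taking expectations, we obtain

$$\begin{aligned}\log\mathbb E_0\Lambda_i^{1+\delta}&\le nh(\beta)-(n-d)h((1-\tau)\beta)\\&\le\tfrac14\delta(1+\delta)\beta^2\big(d+2\tau n+o(d)\big)\ \le\ \delta\big(1-\tfrac\delta2+o(1)\big)L.\end{aligned}$$

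The last step uses $(1+\delta)(1-\delta)^2(1+2\delta^2)\le1-\delta/2$.

Under $\mathbb P_0$, the probability that $i$ is exposed, averaged over $i$, is at most

$$\frac{a+k}{\tau(m-k+1)}=e^{-(1-o(1))L}.$$

Hölder's inequality, applied jointly over $i$ and the transcript, gives

$$\mathbb P(i\in\widehat S)\le\exp\Big(\frac{\delta(1-\delta/2+o(1))L-\delta(1-o(1))L}{1+\delta}\Big)\longrightarrow0.$$

By Lemma 6.1,

$$R(d,a)\ge(1-o(1))k\beta-3k\sqrt{L/n}\ge(2-5\delta-o(1))\,k\sqrt{L/d}.$$

Since $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 5.4.* With $m$ adjoint solves we can form $A$ and return $S^{\rm opt}$. With $k+\lceil4L/\varepsilon^2\rceil$ forward solves, Theorem 3.1 gives an expected loss of at most $\varepsilon k$. This proves the upper bound.

For the lower bound, there is an absolute constant $C_2\ge1$ such that

$$R(d,a)\ge k\sqrt{L/d}\qquad\text{whenever } m\ge C_2k,\quad d\ge\max\{k,C_2L\},\quad a\le L^2.\tag{6.8}$$

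Otherwise, counterexamples with $C_2\to\infty$ would form a sequence contradicting Theorem 5.3. Set $\varepsilon_0=(3C_2)^{-1/2}$.

Let $N=N(\varepsilon)$, so that $R(N,N)\le\varepsilon k$. Theorem 5.1 gives $N\ge k$. Let $c,C$ be the constants of Theorem 5.2. If $N>cm$ or $m<\max\{C,C_2\}k$, then $N$ is at least a constant multiple of $m$, and we are done. Otherwise there are two cases.

- If $N\ge L^2$, Theorem 5.2 gives $N\ge c^2L/\varepsilon^2$.
- If $N<L^2$, apply (6.8) with $a=N$ and $d=\max\{N,\lceil C_2L\rceil\}$. Since $R(d,N)\le R(N,N)$, we get $d\ge L/\varepsilon^2\ge3C_2L>\lceil C_2L\rceil$. Hence $N=d\ge L/\varepsilon^2$.

In both cases, combining with $N\ge k$ completes the proof. ∎

## 7. Conclusions

We have determined, up to an absolute constant, the number of PDE solves needed for D-optimal sensor placement in Bayesian linear inverse problems. Forward solves on draws from the prior attain this number unless it is comparable to the cost of forming the operator. One solve per sensor is the exact threshold for a finite guarantee, and pivoted QR already gives the greedy guarantee at that threshold, up to an additive error. The results are theoretical, and the constants in Theorem 5.2 have not been optimized.

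Several questions remain. First, at $d=k$ our upper and lower bounds on the loss differ by a factor of order $\sqrt{\log k}$. Which is correct? Second, does Theorem 5.2 hold for $a\le(1-\delta)m$ with every fixed $\delta>0$, and can the condition $d\ge L^2$ be weakened to $d\ge L$? Third, how does the value of the adjoint depend on a prescribed decay of the singular values? Fourth, what are the corresponding costs for A-optimality and for nonlinear forward models?
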